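\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\m}{\mathfrak{m}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A Weyl law and intensity estimation without local time]{A Weyl law for semimartingale paths and sharp estimation of a doubly stochastic Poisson intensity without local time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A counting process with intensity $nq(X_t)$ is observed on $[0,1]$ together with its covariate $X$. The covariate is a continuous It\^o semimartingale in $\R^d$, $d\geq2$, whose spot covariance is nondegenerate and is itself a continuous It\^o semimartingale. Its occupation measure $\mu$ is singular, so there is no local time. For every $s>d/2-1$ we prove a Weyl law, in probability, for the restriction of $H^s(\R^d)$ to $L_2(\mu)$. In the plane the constant is explicit, and a logarithmic factor appears unless $s=1$. For $d\geq3$ the constant is the time integral of a deterministic function of the spot covariance. For bounded $q$ in a Sobolev ball of order $s>d/2$, we deduce the exact asymptotic minimax risk in $L_2(\mu)$, conditionally on the path. One estimator attains it without knowing the ball or the law of $X$. If the coefficients of $X$ are bounded and uniformly elliptic, the same estimator attains the unconditional minimax rate over H\"older classes of order $\beta$. For the squared loss this rate is $(n\log n)^{-\beta/(\beta+1)}$ when $d=2$ and $n^{-\beta/(\beta+1)}$ for each $d\geq3$.
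\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
The rate at which events occur is often governed by a signal that can be recorded. Electricity price spikes depend on the weather, and the firing of some neurons depends on the position of an animal. Deschatre \cite{deschatre} studies the model
\[\lambda_t=nq(X_t)\]
on a fixed time interval, for a real continuous It\^o semimartingale $X$. He obtains an oracle inequality with leading constant tending to one, and the rate $n^{-2\beta/(2\beta+1)}$ for the squared loss over H\"older classes. The local time of $X$ serves as the design density throughout his analysis.

\medskip
This ties the theory to a single covariate. In the application of \cite{deschatre}, the temperatures of 32 cities enter only through their average. With two diffusive covariates the range of the path already has Lebesgue measure zero, and no design density exists. We ask what replaces the local time, and exactly how well $q$ can then be estimated.

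\medskip
Results for several covariates usually rely on a growing observation window \cite{dolmeta} or on independent replicates \cite{yara}. For regression on a singular design, convergence rates are known in terms of the Minkowski dimension, up to logarithmic factors \cite{nakada,tang}. Exact constants go back to Pinsker \cite{pinsker}; see \cite{kutoyants} for Poisson processes. They require a Weyl law, that is, a first order equivalent for the eigenvalues of the Sobolev class in $L_2$ of the design measure.

\medskip
Such laws are classical for measures with a density \cite{birman}, and they are known for measures on Lipschitz surfaces \cite{rozenblum}. For Ahlfors regular fractals the order of the eigenvalues is known \cite{triebel}. Among random singular measures, Berestycki and Wong \cite{berestycki} treat the Liouville measure. For Brownian paths, the closest results that we know concern capacities \cite{pemantle} and the Wiener sausage \cite{legall}. We know of no earlier Weyl law for the occupation measure in dimension $d\geq2$, even for Brownian motion.

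\subsection{Objectives and results}
Let $X$ be a continuous It\^o semimartingale in $\R^d$, $d\geq2$, with occupation measure $\mu$ on $[0,1]$. We suppose that its spot covariance $c_t$ is positive definite and is a continuous It\^o semimartingale. Let $\cN(\lambda)$ be the number of eigenvalues larger than $\lambda$ of the kernel of $(1-\Delta)^{-s}$ acting on $L_2(\mu)$. Our main result is Proposition \ref{weyl}. In the plane it states that, for every $s>0$ and in probability as $\lambda\to0$,
\[\cN(\lambda)\sim\frac{\Gamma(1+1/s)}{4\pi}\,\lambda^{-1/s}\int_0^1\Big(\frac{2\pi s\sqrt{\det c_t}}{\log(1/\lambda)}\Big)^{1-1/s}dt.\]
For $d\geq3$ and $s>d/2-1$ it states that
\[\cN(\lambda)\sim\lambda^{-\frac{2}{2s-d+2}}\int_0^1\kappa(c_t)\,dt,\]
with a deterministic positive function $\kappa$. In dimension one the corresponding constant is an integral of a power of the local time. In higher dimension it depends on the path only through its volatility.

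\medskip
For bounded intensities in a Sobolev ball of order $s>d/2$, Proposition \ref{sharp} deduces the exact asymptotic minimax risk along the path, conditionally on $X$. It is attained by an estimator that uses neither the smoothness, nor the radius, nor the bound on $q$, nor the coefficients of $X$. Proposition \ref{holder} treats H\"older classes, with the risk averaged over $X$. For bounded and uniformly elliptic coefficients, the minimax rate for the squared loss is
\[(n\log n)^{-\frac{\beta}{\beta+1}}\quad(d=2),\qquad n^{-\frac{\beta}{\beta+1}}\quad(d\geq3).\]
Thus a third covariate costs a power of a logarithm, and further covariates do not change the rate. For this averaged risk we determine the order only.

\medskip
The proof of the Weyl law uses no Markov property or time reversal. We write a Fredholm determinant as the time integral of a bounded continuous functional of the \emph{future} occupation measure, seen from the current position. This identity is a form of Duncan's formula in filtering \cite{duncan}. Since only the future enters, It\^o calculus identifies the limit. In the plane that limit is a small scale version, for semimartingales, of the exponential law of Kallianpur and Robbins \cite{kallianpur}. It produces the factor $\Gamma(1+1/s)$.

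\medskip
Section \ref{setting} contains the model and the Weyl law, and Section \ref{estimation} the statistical results. The Weyl law is proved in Section \ref{proofweyl} and the remaining results in Section \ref{other}.

\section{Statistical setting}\label{setting}

Fix $d\geq2$. On a filtered probability space carrying a multidimensional Brownian motion $W$, let
\[X_t=X_0+\int_0^tb_u\,du+\int_0^t\sigma_u\,dW_u\in\R^d,\qquad c_t=\sigma_t\sigma_t^T,\qquad0\leq t\leq1.\]

\begin{assumption}\label{ito}
The matrices $c_t$ are positive definite and
\[c_t=c_0+\int_0^t\tilde b_u\,du+\int_0^t\tilde\sigma_u\,dW_u.\]
The processes $b,\sigma,\tilde b,\tilde\sigma$ are progressively measurable and locally bounded.
\end{assumption}

This covers elliptic diffusions with $C^2$ coefficients as well as stochastic volatility models. Given $\mathcal F^X=\sigma(X_t,\,t\leq1)$, the process $N$ is Poisson with intensity $nq(X_t)$. We observe $X$ and $N$ on $[0,1]$. The loss is measured where the covariate has been:
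\[\mu=\int_0^1\delta_{X_t}\,dt,\qquad\|f\|_\mu^2=\int_0^1f(X_t)^2\,dt.\]

Write $\hat u(\xi)=\int e^{-i\xi\cdot x}u(x)dx$ and $\|u\|_{H^s}^2=(2\pi)^{-d}\int(1+|\xi|^2)^s|\hat u|^2d\xi$. For an even function $g\geq0$, define $G[g]$ on $L_2(\mu)$ by the quadratic form
\[\langle G[g]f,f\rangle_\mu=(2\pi)^{-d}\int g(\xi)\,|\widehat{f\mu}(\xi)|^2\,d\xi .\]
It is additive and monotone in $g$, and its kernel is the inverse Fourier transform of $g$. Put $G_s=G[(1+|\xi|^2)^{-s}]$. Then $G_s=JJ^*$, where $J:H^s(\R^d)\to L_2(\mu)$ is the restriction to the path. For a compact operator $A\geq0$, let $\cN(\lambda,A)$ count its eigenvalues larger than $\lambda$. Set
\[\theta=\frac2{2s-d+2},\qquad
v(\lambda)=\begin{cases}\lambda^{-\theta}\big(\frac1{2s}\log\frac1\lambda\big)^{\theta-1},&d=2,\\ \lambda^{-\theta},&d\geq3.\end{cases}\]

\begin{proposition}[Weyl law]\label{weyl}
Let $s>d/2-1$. There is a Borel function $\kappa$ from positive definite matrices to $(0,\infty)$, depending only on $s$ and $d$, with the following property. Under Assumption \ref{ito}, $G_s$ is almost surely compact and, as $\lambda\to0$,
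\[\frac{\cN(\lambda,G_s)}{v(\lambda)}\overset{p}{\longrightarrow}\cW=\int_0^1\kappa(c_t)\,dt\in(0,\infty).\]
If $d=2$, then
\begin{equation}\label{kappa2}
\kappa(c)=\frac{\Gamma(1+\theta)}{4\pi}\big(\pi\sqrt{\det c}\big)^{1-\theta}.
\end{equation}
If $d\geq3$ and $s>d/2$, then, with $B$ a standard Brownian motion in $\R^d$,
\begin{equation}\label{kappa3}
\kappa(c)=\frac{\sin\pi\theta}{\pi}\;\E\sup_{u\in C_c^\infty\setminus\{0\}}\frac{u(0)^2}{\|(-\Delta)^{s/2}u\|_2^2+\int_0^\infty u(c^{1/2}B_t)^2dt}.
\end{equation}
\end{proposition}

\begin{remark}
The range of $s$ cannot be enlarged for Brownian motion in dimension $d\geq3$. Its path is capacity-equivalent to a square \cite{pemantle}, so $\langle G_s1,1\rangle_\mu=\infty$ when $s\leq d/2-1$.
\end{remark}

\begin{remark}
The case $s=1$ is the eigenvalue problem $(1-\Delta)u=\alpha u\mu$. For $d=2$, the number of eigenvalues below $\alpha$ is equivalent in probability to $\alpha/(4\pi)$, whatever the drift and the volatility. This is the classical formula for a domain of area one. For $d=3$ the number is of order $\alpha^2$.
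\end{remark}

\section{Spectral estimation}\label{estimation}

\subsection{Method for parameter selection}
Let $\ell=\log n>4$. Assign each event of $N$ independently to a process $N''$ with probability $1/\ell$, and to $N'$ otherwise. Given $\mathcal F^X$, these are independent Poisson processes with intensities $n''q(X_t)$ and $n'q(X_t)$, where $n''=n/\ell$ and $n'=n-n''$. For a finite rank operator $S$ on $L_2(\mu)$ and an orthonormal basis $(e_j)$ of its range, put
\[\tilde q_S=\sum_je_j\,\frac1{n'}\int_0^1(S^*e_j)(X_t)\,dN'_t,\qquad\hat q_S=(\tilde q_S\vee0)\wedge\ell .\]

We use a family $\mathcal S_n$ of at most $n^6$ operators, of two kinds. The first kind is built on Pinsker's filter $w_\lambda(x)=(1-\sqrt{\lambda/x})_+$:
\[S_{s,\lambda}=P+(I-P)\,w_\lambda(G_s),\qquad s\in n^{-3}\mathbb N\cap(d/2,n],\quad\lambda\in\{1/n,2/n,\dots,1\}.\]
Here $P$ is the orthogonal projection on the span of $(I-w_\lambda(G_s))1$, so that $S_{s,\lambda}$ reproduces constants. The second kind consists of the orthogonal projections on piecewise polynomials of degree $m\leq n$ over the cubic grid of mesh $2^{-j}$, $0\leq j\leq n$. Our estimator is $\hat q=\hat q_{\hat S}$, where
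\[\hat S\in\underset{S\in\mathcal S_n}{\operatorname{argmin}}\;\Big\{\|\hat q_S\|_\mu^2-\frac2{n''}\int_0^1\hat q_S(X_t)\,dN''_t\Big\}.\]

\subsection{Oracle inequality}
The following bound is of the usual hold-out type.

\begin{proposition}\label{oracle}
If $0\leq q\leq Q\leq\ell$, then, for every continuous path $X$,
\[\E\big(\|\hat q-q\|_\mu^2\,|\,\mathcal F^X\big)\leq\frac{\ell+4}{\ell-4}\,\min_{S\in\mathcal S_n}\Big\{\|q-Sq\|_\mu^2+\frac{Q\|S\|_{HS}^2}{n'}\Big\}+\frac{12\,\ell^5}{(\ell-4)n},\]
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.
\end{proposition}

\subsection{Adaptive minimax estimation}
For $s>d/2$ and $L,Q>0$, let
\[\mathcal Q=\{q=a+u:\ a\in\R,\ \|u\|_{H^s}\leq L,\ 0\leq q\leq Q\}.\]
The covariate is ancillary, and we first treat its path as a fixed design:
\[{\bf R}_n(\tilde q\,|\,X)=\sup_{q\in\mathcal Q}\E\big(\|\tilde q-q\|_\mu^2\,|\,\mathcal F^X\big).\]
Put
\[\varepsilon_n=\begin{cases}n^{-\frac s{s+1}}\big(\frac{\log n}{2s+2}\big)^{-\frac{s-1}{s+1}},&d=2,\\ n^{-\frac{2s-d+2}{2s-d+4}},&d\geq3.\end{cases}\]

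\begin{proposition}\label{sharp}
Let Assumption \ref{ito} hold. For all $s>d/2$ and $L,Q>0$, both $\varepsilon_n^{-1}\inf_{\tilde q}{\bf R}_n(\tilde q\,|\,X)$ and $\varepsilon_n^{-1}{\bf R}_n(\hat q\,|\,X)$ converge in probability to
\[\mathcal P=\frac{1+\theta}{\theta}\,L^2\Big(\frac{\theta\,Q\,\cW}{(1+\theta)(1+2\theta)L^2}\Big)^{\frac1{1+\theta}}.\]
The infimum is over all estimators, randomized or not.
\end{proposition}

In this criterion the least favourable $q$ may depend on the path. In the next statement $q$ is fixed before the path is drawn, as in the minimax result of \cite{deschatre}. Let $\Lambda(\beta,L)$ be the set of nonnegative functions on $\R^d$ whose partial derivatives of orders $0$ to $m=\lceil\beta\rceil-1$ are bounded by $L$, those of order $m$ being $(\beta-m)$-H\"older with constant $L$.

\begin{proposition}\label{holder}
Let Assumption \ref{ito} hold with $b,\tilde b,\tilde\sigma,c,c^{-1}$ bounded by a deterministic constant. For all $\beta,L>0$, as $n\to\infty$,
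\[\inf_{\tilde q}\sup_{q\in\Lambda(\beta,L)}\E\|\tilde q-q\|_\mu^2\asymp\sup_{q\in\Lambda(\beta,L)}\E\|\hat q-q\|_\mu^2\asymp\begin{cases}(n\log n)^{-\frac\beta{\beta+1}},&d=2,\\ n^{-\frac\beta{\beta+1}},&d\geq3.\end{cases}\]
The implied constants depend on $\beta$, $L$, $d$ and the bound on the coefficients.
\end{proposition}

\section{Proof of Proposition \ref{weyl}}\label{proofweyl}

We first reduce the problem to the following situation.

\begin{itemize}
\item[(B)] $(X,c)$ is a continuous semimartingale on $[0,\infty)$. Its finite variation part and its brackets are $C_0$-Lipschitz in time, $\langle X\rangle_t=\int_0^tc_u\,du$, and $C_0^{-1}I\leq c_t\leq C_0I$.
\end{itemize}
To do so, stop at a localizing time for $b,\tilde b,\tilde\sigma,c,c^{-1}$, or at time $1$ if that comes first. Then freeze $c$ and continue $X$ as a Brownian motion with this covariance. If the localizing time is zero, take $c=I$. The new process satisfies (B) and agrees with the old one on $[0,1]$ with probability arbitrarily close to one. So we assume (B) from now on.

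Conditionally on the past at a bounded stopping time, the shifted process again satisfies (B), with deterministic initial values. We use this repeatedly. The letter $C$ denotes constants that may depend on $C_0$, $d$, $s$ and on the parameters shown as subscripts.

\medskip
For $0<h\leq1$ put
\[\tau_h=h^2\log(e/h)\quad(d=2),\qquad\tau_h=h^2\quad(d\geq3).\]
The proof rests on three auxiliary results. The first concerns the operator $D_r$ on $L_2(\mu)$ with kernel $\exp(-|x-y|^2/(2r^2))$.

\begin{proposition}\label{traces}
If $0<p<1$ or if $p$ is a positive integer, then $\E\tr D_r^p\leq C_p\tau_r^{p-1}$ for $0<r\leq1$.
\end{proposition}

The second describes the future occupation measure seen from $X_t$,
\[\mu_{t,h}=\frac1{\tau_h}\int_t^1\delta_{(X_u-X_t)/h}\,du .\]
Let $\mathbf e$ be a standard exponential variable, and define the random Radon measure
\[\m_c=\frac{\mathbf e}{\pi\sqrt{\det c}}\,\mathrm{Leb}\quad(d=2),\qquad\m_c=\int_0^\infty\delta_{c^{1/2}B_u}\,du\quad(d\geq3).\]
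In both cases $\m_c$ is the image of $\m_I$ under $c^{1/2}$.

\begin{proposition}\label{lln}
Let $F$ be a bounded, vaguely continuous function of nonnegative Radon measures, and let $\bar F(c)=\E F(\m_c)$. Then $\int_0^1F(\mu_{t,h})dt\to\int_0^1\bar F(c_t)dt$ in $L_2(\mathbb P)$ as $h\to0$.
\end{proposition}

The third is a theorem of Szeg\H{o} type. Let $k$ be an even function with $\hat k\asymp(1+|\xi|^2)^{-s-1}$. It is bounded and continuous because $s+1>d/2$. Let $K_h$ be the operator on $L_2(\mu)$ with kernel $\tau_h^{-1}k((x-y)/h)$. The reproducing kernel space of $k$ is $H^{s+1}$, with the norm $\|u\|_k^2=(2\pi)^{-d}\int|\hat u|^2/\hat k$. For a nonnegative Radon measure $m$ and for $z>0$, put
\[V(m)=\sup_{u\in H^{s+1}\setminus\{0\}}\frac{u(0)^2}{\|u\|_k^2+\int u^2dm},\qquad\psi_z(x)=\frac{\log(1+zx)}{zx}.\]
The function $\psi_z$ is continuous on $[0,\infty]$, with $\psi_z(0)=1$ and $\psi_z(\infty)=0$.

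\begin{proposition}\label{szego}
For each $c$ there is a unique measure $\pi_c$ on $[0,\infty]$, of mass $k(0)$, such that $\int\psi_z\,d\pi_c=\E V(z\m_c)$ for all $z>0$. It satisfies $\pi_c((0,\infty))>0$. If $(x_j)$ are the eigenvalues of $K_h$ and $\psi\in C[0,\infty]$, then
\[\tau_h\sum_jx_j\psi(x_j)\overset{p}{\longrightarrow}\int_0^1\!\int\psi\,d\pi_{c_t}\,dt\qquad\text{as }h\to0.\]
\end{proposition}

\subsection{Proof of Proposition \ref{traces}}
We may take $X_0$ and $c_0$ deterministic. Fix $x\in\R^d$ and $h\in(0,1]$, and put
\[Y_t=X_t-x,\qquad\rho_t=\big(h^2+Y_t^Tc_t^{-1}Y_t\big)^{1/2}\asymp h+|Y_t|.\]
By It\^o's formula, $\rho^2$ has drift $d+O(\rho+\rho^2)$, and its bracket has density $4(\rho^2-h^2)+O(\rho^3+\rho^4)$. Hence the drift of $\rho^\gamma$ is
\begin{equation}\label{drift}
\frac\gamma2\,\rho^{\gamma-2}\Big(d+(\gamma-2)(1-h^2\rho^{-2})+O(\rho+\rho^2)\Big).
\end{equation}
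For $d=2$, the drift of $\log\rho$ is
\begin{equation}\label{logdrift}
h^2\rho^{-4}+O(1+\rho^{-1}).
\end{equation}
The local martingales below are martingales, because $\rho\geq h$ and $\E\rho_t^2$ is locally bounded.

\medskip\noindent{\bf Time spent near a point.}
Let $d\geq3$ and $\gamma=-1/2$. Then \eqref{drift} is at most $-\rho^{-5/2}/16+C$. So, for $0\leq t\leq2$,
\begin{equation}\label{transient}
\E\int_t^2(h/\rho_u)^{5/2}du\leq Ch^2\big(\E(h/\rho_t)^{1/2}+h^{1/2}\big).
\end{equation}
Let $d=2$ and $|Y_0|\leq2$. For $\gamma=1$, \eqref{drift} is at least $1/(2\rho)-C(1+\rho)$. This gives the first statement below, and \eqref{logdrift} then gives the second, for $S\leq2$:
\begin{equation}\label{planar}
\E\int_0^2\rho_u^{-1}du\leq C,\qquad\E\int_0^Sh^2\rho_u^{-4}du=\E\log(\rho_S/\rho_0)+O(1).
\end{equation}
If $|Y_0|>2$, we apply this from the first time that $|Y|=2$; before that time $h^2\rho^{-4}\leq C$. Therefore, in every dimension, for all $x$ and all $R\geq1$,
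\begin{equation}\label{occupation}
\E\int_0^2(h/\rho_u)^4du\leq C\tau_h,\qquad\E\int_0^2{\bf 1}_{|Y_u|\leq Rh}\,du\leq CR^2\tau_h .
\end{equation}
The second bound follows from the first at scale $Rh$, and is trivial if $Rh>1$.

\medskip\noindent{\bf Number of visited cubes.}
Suppose that $|Y_0|\leq\sqrt d\,h$. We claim that
\[\E\int_0^1(h/\rho_u)^{d+2}du\geq\tau_h/C.\]
Since $\E\rho_u^2\leq Ch^2$ for $u\leq h^2$, Jensen's inequality gives the lower bound $h^2/C$. This settles the claim unless $d=2$ and $h$ is small. In that case, average the identity in \eqref{planar} over $S\in[0,1]$ and use $\log\rho\geq-1/\rho$. We get $\E\int_0^1h^2\rho_u^{-4}du\geq\log(1/h)-C$, as required.

Take a cubic grid of mesh $h$. For each cube, apply the claim from the hitting time of its closure, if this is at most $1$, with $x$ its lower corner. The sum of $(h/\rho_u)^{d+2}$ over all corners is at most $C$. So the number $n_h$ of cubes visited during $[0,1]$ satisfies
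\begin{equation}\label{cubes}
\E\,n_h\leq C/\tau_h .
\end{equation}

\medskip\noindent{\bf The case $p<1$.}
We use the inequality $\tr(\sum A_i)^p\leq\sum\tr A_i^p$ for positive operators \cite{mccarthy}. The nonzero eigenvalues of $D_r$ are those of $\int\varphi_y\otimes\varphi_y\,\mu(dy)$, where $\varphi$ is a feature map of the Gaussian kernel. This operator is additive in $\mu$. It therefore suffices to treat the restriction of $\mu$ to each cube $\square$ of side $r$.

Rescale $\square$ to $[0,1)^d$. The kernel becomes
\[\sum_{\alpha\in\mathbb N^d}\frac1{\alpha!}\,x^\alpha e^{-|x|^2/2}\,y^\alpha e^{-|y|^2/2}.\]
Each term is a positive operator of rank at most one and trace at most $\mu(\square)/\alpha!$. Thus
\[\tr D_r^p\leq C_p\sum_\square\mu(\square)^p\leq C_p\,n_r^{1-p}.\]
Jensen's inequality and \eqref{cubes} give the result.

\medskip\noindent{\bf Integer $p$.}
Write the trace as a cyclic integral over $p$ times, and place the earliest time first. Since $\sum_i|y_i-y_1|^2\leq p^2\sum_i|y_{i+1}-y_i|^2$,
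\[\tr D_r^p\leq p\int_0^1\Big(\int_t^1e^{-|X_u-X_t|^2/(2p^2r^2)}du\Big)^{p-1}dt .\]
By \eqref{occupation}, for any $t'\geq t$ the part of the inner integral after $t'$ has conditional expectation at most $C_p\tau_r$ given $\mathcal F_{t'}$. Order the $p-1$ times and condition successively. The moment of order $p-1$ is then at most $(p-1)!\,(C_p\tau_r)^{p-1}$. \qed

\subsection{Proof of Proposition \ref{lln}}
Take first $X_0$ and $c_0$ deterministic, and keep the notation above with $x=X_0$. We show that, for every $S\in(0,1]$,
\begin{equation}\label{local}
m_h^S:=\frac1{\tau_h}\int_0^S\delta_{Y_u/h}\,du\overset{\mathcal L}{\longrightarrow}\m_{c_0}
\end{equation}
in the vague topology. The family is tight by \eqref{occupation}.

\medskip\noindent{\bf Dimension $d\geq3$.}
The process $(Y_{h^2u}/h)_{u\geq0}$ has drift $O(h)$, and its bracket tends to $c_0u$. It therefore converges in law to $c_0^{1/2}B$. So does its occupation measure up to any fixed time $U$. By \eqref{transient}, the expected mass that the rest of the path gives to the ball of radius $R$ is at most
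\[C_R\big(\E(h/\rho_{Uh^2})^{1/2}+h^{1/2}\big).\]
This tends to zero when $h\to0$ and then $U\to\infty$, which proves \eqref{local}.

\medskip\noindent{\bf Dimension two: the exponential variable.}
Put
\[l_h=\log(e/h),\qquad Z_u=\frac{\log(\rho_u/h)}{l_h}\geq0,\qquad A_S=\frac1{\tau_h}\int_0^S(h/\rho_u)^4du .\]
Split the integrals according to the dyadic size of $\rho/h$. The second bound in \eqref{occupation} gives
\begin{equation}\label{tails}
\E\int_0^2Z\,dA\leq C/l_h,\qquad\E\int_0^2{\bf 1}_{|Y|>Rh}\,dA\leq C/R^2 .
\end{equation}
We now use a martingale of Az\'ema--Yor type \cite{azema}. For $z>0$,
\[d\big((1+zZ)e^{-zA}\big)=ze^{-zA}(dZ-dA)-z^2Ze^{-zA}dA .\]
By \eqref{logdrift} and \eqref{planar}, $Z-A$ is a martingale plus a process of expected variation $O(1/l_h)$. Since $Z_0=0$, we obtain $\E(1+zZ_S)e^{-zA_S}\to1$ for $S\leq2$.

Letting $h\to0$ in \eqref{planar} shows that $\E|Y_S|^{-1}<\infty$ for almost every $S\in(0,2)$. For such $S$, $\E|\log\rho_S|$ stays bounded, so $Z_S\to1$ in $L_1$. Hence $\E e^{-zA_S}\to1/(1+z)$, that is, $A_S$ converges in law to $\mathbf e$. By monotonicity in $S$, this holds for every $S\in(0,1]$.

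We shall use twice the following fact. If $0\leq\xi_h\leq\xi_h'$ have the same finite limit in law, then $\xi_h'-\xi_h\to0$ in probability, because $\E(e^{-\xi_h}-e^{-\xi_h'})\to0$. In particular
\begin{equation}\label{early}
A_S-A_{S'}\overset{p}{\longrightarrow}0\qquad(0<S'<S\leq1).
\end{equation}

\medskip\noindent{\bf Dimension two: the limit is flat.}
Let $\psi\in C_c^\infty(\R^2)$ and apply It\^o's formula to $\psi(Y/h)$. By \eqref{occupation}, the martingale term has variance $O(l_h)$, and the first order drift term has expected variation $O(hl_h)$. Dividing by $l_h$ gives
\[\frac1{\tau_h}\int_0^S\tr\big(c_u\nabla^2\psi(Y_u/h)\big)du\overset{p}{\longrightarrow}0 .\]
Here $c_u$ can be replaced by $c_0$. Indeed, the error is at most
\[C_\psi\Big(A_{S'}\sup_{u\leq S'}|c_u-c_0|+A_S-A_{S'}\Big),\]
and we use \eqref{early} and then let $S'\to0$. In the same way,
\[A_S-\int(1+y^Tc_0^{-1}y)^{-2}\,m_h^S(dy)\overset{p}{\longrightarrow}0.\]

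Let $m$ be a limit in law of $m_h^S$ along a subsequence. Using a countable dense family of functions $\psi$, we find that almost surely $\tr(c_0\nabla^2m)=0$ in the sense of distributions. Since $m\geq0$, Weyl's lemma and Liouville's theorem give $m=\zeta\,\mathrm{Leb}$ for a random constant $\zeta$. By the second bound in \eqref{tails}, $A_S$ converges in law along the subsequence to
\[\zeta\int(1+y^Tc_0^{-1}y)^{-2}dy=\zeta\,\pi\sqrt{\det c_0}.\]
This variable is therefore standard exponential, which proves \eqref{local}.

\medskip\noindent{\bf Averaging in time.}
Put $\xi_h(t)=F(\mu_{t,h})-\bar F(c_t)$ and fix $t<t'<1$. Applying \eqref{local} conditionally on $\mathcal F_{t'}$ gives $\E(\xi_h(t')\,|\,\mathcal F_{t'})\to0$ almost surely.

Let $\mu'$ be the part of $\mu_{t,h}$ that comes from the times in $[t,t']$. Given $\mathcal F_t$, the measures $\mu'\leq\mu_{t,h}$ have the same limit in law. So their difference tends vaguely to zero in probability, and $F(\mu_{t,h})-F(\mu')\to0$ in probability. Since $\mu'$ is $\mathcal F_{t'}$-measurable, $\E\,\xi_h(t)\xi_h(t')\to0$. Bounded convergence in $(t,t')$ ends the proof. \qed

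\subsection{Proof of Proposition \ref{szego}}\leavevmode

\medskip\noindent{\bf Continuity of $V$.}
We have $0<V(m)\leq V(0)=k(0)$. The supremum defining $V$ can be restricted to $C_c^\infty$: multiply $u$ by a cutoff $\chi(\cdot/R)$ with $0\leq\chi\leq1$ and $R$ large, then mollify. Hence $V$ is vaguely lower semicontinuous.

Conversely, let $m_j\to m$ vaguely. Choose $u_j$ with $u_j(0)=1$ and
\[\|u_j\|_k^2+\int u_j^2\,dm_j\leq1/V(m_j)+1/j.\]
Pass to a subsequence along which $1/V(m_j)$ tends to its lower limit, which we may suppose finite. A further subsequence of $u_j$ converges weakly in $H^{s+1}$, and hence locally uniformly, to some $u$ with $u(0)=1$. Then $\|u\|_k^2+\int u^2dm\leq\liminf1/V(m_j)$. Thus $V$ is continuous.

The same argument shows that the supremum is attained. Consequently $V(m)<k(0)$ whenever $0$ is in the support of $m$.

\medskip\noindent{\bf The determinant.}
On $(H^{s+1},\|\cdot\|_k)$ put
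\[\varphi_t=k(\cdot-X_t/h),\qquad T_t=\frac z{\tau_h}\int_t^1\varphi_u\otimes\varphi_u\,du.\]
The operators $T_0$ and $zK_h$ have the same nonzero eigenvalues. The map $t\mapsto T_t$ is $C^1$ in trace norm, so
\[-\frac{\partial}{\partial t}\log\det(I+T_t)=\frac z{\tau_h}\langle(I+T_t)^{-1}\varphi_t,\varphi_t\rangle_k=\frac z{\tau_h}\sup_{u\neq0}\frac{u(X_t/h)^2}{\langle(I+T_t)u,u\rangle_k}.\]
By translation invariance of the norm, the last supremum equals $V(z\mu_{t,h})$. Integrating in $t$ and applying Proposition \ref{lln}, we get
\begin{equation}\label{determinant}
\tau_h\sum_jx_j\psi_z(x_j)=\int_0^1V(z\mu_{t,h})\,dt\overset{p}{\longrightarrow}\int_0^1\E V(z\m_c)\big|_{c=c_t}\,dt .
\end{equation}

\medskip\noindent{\bf Conclusion.}
The measure $\tau_h\sum_jx_j\delta_{x_j}$ has mass $\tau_h\tr K_h=k(0)$. The constants and the functions $\psi_z$ span a dense subspace of $C[0,\infty]$. Indeed, suppose that a signed measure annihilates them. Differentiating $z\psi_z$ repeatedly in $z$ at $z=1$ shows that it annihilates all powers of $(1+x)^{-1}$, so it is zero.

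For $X=c^{1/2}B$ the limit in \eqref{determinant} is deterministic. Compactness of the set of measures of mass $k(0)$ then gives the existence of $\pi_c$. Density gives its uniqueness, its weak continuity in $c$, and the asserted convergence for general $X$.

Finally, $\E V(z\m_c)<k(0)$ for $z>0$, and this quantity tends to $k(0)$ as $z\to0$. It would be constant in $z$ if $\pi_c$ were carried by $\{0,\infty\}$. \qed

\subsection{End of the proof of Proposition \ref{weyl}}
Put $\lambda_h=h^{2s-d}\tau_h$. As $h\to0$, we have $v(\lambda_h)\sim1/\tau_h$ and, for fixed $a>0$,
\begin{equation}\label{scaling}
\tau_{ah}\sim a^2\tau_h,\qquad\lambda_{ah}\sim a^{2/\theta}\lambda_h .
\end{equation}
For $0<\delta\leq1$ we apply Proposition \ref{szego} with
\[\hat k_\delta(\xi)=(\delta^2+|\xi|^2)^{-s}(1+\delta^2|\xi|^2)^{-1},\]
which increases to $|\xi|^{-2s}$ as $\delta\downarrow0$. Write $K_h^\delta$, $V^\delta$ and $\pi_c^\delta$ for the corresponding objects. Note that $\lambda_hK_h^\delta=G[h^{2s}\hat k_\delta(h\,\cdot)]$.

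\medskip\noindent{\bf Control of low and high frequencies.}
Let $h\leq\delta$. We have $h^{2s}\hat k_\delta(h\xi)\leq(1+|\xi|^2)^{-s}$ everywhere. On the band $\sqrt\delta\leq h|\xi|\leq1/\sqrt\delta$, the reverse inequality holds up to the factor $(1+\delta)^{s+1}$. Outside this band we use dyadic shells and the bound $G[{\bf 1}_{|\xi|\leq1/r}]\leq Cr^{-d}D_r$. This gives
\begin{equation}\label{sandwich}
\lambda_hK_h^\delta\leq G_s\leq(1+\delta)^{s+1}\lambda_hK_h^\delta+G^-+G^+,
\end{equation}
where, with $r$ running over $1,\frac12,\frac14,\dots$,
\[G^-=C\sum_{r\geq h/(2\sqrt\delta)}r^{2s-d}D_r,\qquad G^+=C\sum_{r\leq h\sqrt\delta}r^{2s-d}D_r .\]
By Proposition \ref{traces}, $\E\tr(r^{2s-d}D_r)^p\leq C_p\lambda_r^p/\tau_r$. This is $r^{2(p/\theta-1)}$ up to a power of $\log(e/r)$. Fix $0<p_-<\theta\wedge1$ and an integer $p_+>\theta$. Use subadditivity of $\tr A^{p_-}$ for $G^-$, and Minkowski's inequality for $G^+$. Summing the resulting geometric series gives
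\begin{equation}\label{remainders}
\limsup_{h\to0}\ \tau_h\,\E\tr(G^\pm/\lambda_h)^{p_\pm}\leq C\delta^{|p_\pm/\theta-1|}.
\end{equation}
The sums are finite for each $h$, so $G_s$ is almost surely compact.

Recall that $\cN(x,A)\leq x^{-p}\tr A^p$ and that $\cN(x+y,A+A')\leq\cN(x,A)+\cN(y,A')$. Taking $\delta=1$, we obtain
\begin{equation}\label{apriori}
\limsup_{h\to0}\ \tau_h\,\E\,\cN(x\lambda_h,G_s)<\infty\qquad(x>0).
\end{equation}

\medskip\noindent{\bf Existence of the limit.}
Put
\[\Phi_c^\delta(x)=\int_{(x,\infty)}y^{-1}\pi_c^\delta(dy),\qquad\Phi_c=\sup_\delta\Phi_c^\delta,\qquad\Phi(x)=\int_0^1\Phi_{c_t}(x)\,dt .\]
Apply Proposition \ref{szego} with $\psi(y)=f(y)/y$, where $f$ is continuous, bounded, nondecreasing and zero near the origin. Since $K_h^\delta$ increases as $\delta\downarrow0$, so does $\Phi_c^\delta$. Approximating indicators by such $f$ also gives, for $0<x'<x$,
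\[\int_0^1\Phi_{c_t}^\delta(x)dt-o_p(1)\leq\tau_h\,\cN(x,K_h^\delta)\leq\int_0^1\Phi^\delta_{c_t}(x')dt+o_p(1).\]
The left inequality, \eqref{apriori} and Fatou's lemma show that $\E\Phi(x)<\infty$. Now combine these bounds with \eqref{sandwich} and \eqref{remainders}, and let $\delta\downarrow0$ after $h\to0$. For all $0<x'<x$ we get
\begin{equation}\label{twosided}
\Phi(x)-o_p(1)\leq\tau_h\,\cN(x\lambda_h,G_s)\leq\Phi(x')+o_p(1).
\end{equation}

Take first $X=c^{1/2}B$, for which $\Phi=\Phi_c$. Use the left inequality at scale $ah$ and the right one at scale $h$. By \eqref{scaling},
\[\Phi_c(x)\leq a^2\,\Phi_c(a^{2/\theta}x')\qquad(a>0,\ 0<x'<x).\]
Given $y>0$, choose $a$ with $a^{2/\theta}x'=y$ and let $x'\uparrow x$. This yields $x^\theta\Phi_c(x)\leq y^\theta\Phi_c(y)$ for all $x,y>0$. Hence $\Phi_c(x)=\kappa(c)x^{-\theta}$, with $\kappa$ finite and Borel. Moreover $\kappa(c)>0$, since $\pi_c^\delta((0,\infty))>0$.

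For general $X$ we now have $\Phi(x)=\cW x^{-\theta}$. So \eqref{twosided} gives $\tau_h\cN(\lambda_h,G_s)\to\cW$ in probability. Every small $\lambda$ is of the form $\lambda_h$, and the Weyl law follows.

\medskip\noindent{\bf The constant in the plane.}
Let $\bar\zeta=1/(\pi\sqrt{\det c})$. By Plancherel's formula,
\[V^\delta(\zeta\,\mathrm{Leb})=\frac1{4\pi^2}\int\frac{\hat k_\delta}{1+\zeta\hat k_\delta}\,d\xi .\]
Integration by parts gives $\E(1+y\mathbf e)^{-1}=y^{-1}\E\log(1+y\mathbf e)$. Therefore
\[\E V^\delta(z\m_c)=\frac1{4\pi^2}\,\E\int\mathbf e\hat k_\delta\;\psi_z(\bar\zeta\mathbf e\hat k_\delta)\,d\xi .\]
The right side is the integral of $\psi_z$ against a measure of mass $k_\delta(0)$, which must be $\pi_c^\delta$. Hence, as $\delta\downarrow0$,
\[\Phi_c^\delta(1)=\frac{\E\,\mathrm{Leb}\{\xi:\ \bar\zeta\mathbf e\hat k_\delta(\xi)>1\}}{4\pi^2\bar\zeta}\ \uparrow\ \frac{\E(\bar\zeta\mathbf e)^{1/s}}{4\pi\bar\zeta}.\]
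This is \eqref{kappa2}.

\medskip\noindent{\bf The constant for $s>d/2$.}
Here $\theta<1$. The shell decomposition gives $\lambda_hK_h^\delta\leq C_\delta\sum_{r\leq h}r^{2s-d}D_r$. By Proposition \ref{traces}, $\tau_h\E\tr(K_h^\delta)^p$ is thus bounded in $h$ for $\theta<p<1$. It follows that $\tau_h\E\sum_jx_j{\bf 1}_{x_j\leq\epsilon}\leq C_{\delta,p}\,\epsilon^{1-p}$, so $\pi_c^\delta(\{0\})=0$. Therefore
\[\E V^\delta(\m_c)=\int_0^\infty\frac{\Phi_c^\delta(x)}{1+x}\,dx\ \uparrow\ \kappa(c)\,\frac\pi{\sin\pi\theta}.\]
For $u\in C_c^\infty$, the norm $\|u\|_{k_\delta}$ decreases to $\|(-\Delta)^{s/2}u\|_2$. Monotone convergence on the left side gives \eqref{kappa3}. \qed

\section{Other proofs}\label{other}

\subsection{Proof of Proposition \ref{oracle}}
We work conditionally on $\mathcal F^X$. The estimator $\tilde q_S$ has mean $Sq$ and integrated variance at most $Q\|S\|_{HS}^2/n'$. Truncation to $[0,\ell]$ does not increase the loss.

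Fix $S$ and put $\nu(g)=\frac1{n''}\int_0^1g(X_t)dN''_t-\langle g,q\rangle_\mu$. By the definition of $\hat S$,
\[\|\hat q-q\|_\mu^2\leq\|\hat q_S-q\|_\mu^2+2\nu(\hat q-\hat q_S).\]
Let $|g|\leq\ell$. The exponential formula for Poisson integrals, and the inequality $e^y-1-y\leq y^2$ on $[-1,1]$, give
\[\E\exp\Big(\frac{n''}{\ell^2}\Big(\nu(g)-\frac{\|g\|_\mu^2}\ell\Big)\Big)\leq1 .\]
Apply this, given $N'$, to the at most $n^6$ functions $g=\hat q_{S'}-\hat q_S$. By Jensen's inequality, the expected maximum of $\nu(g)-\|g\|_\mu^2/\ell$ is at most $6\ell^4/n$. Hence
\[(1-4/\ell)\,\E\|\hat q-q\|_\mu^2\leq(1+4/\ell)\,\E\|\hat q_S-q\|_\mu^2+12\ell^4/n ,\]
which is the claim. \qed

\subsection{Proof of Proposition \ref{sharp}}
We follow Pinsker's scheme \cite{pinsker}. The rate is chosen so that $v(\varepsilon_n)\sim n\varepsilon_n$. By Proposition \ref{weyl} and monotonicity, every subsequence has a further subsequence along which, almost surely,
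\[\frac{\cN(x\varepsilon_n,G_s)}{n\varepsilon_n}\to\cW x^{-\theta}\qquad\text{for all }x>0.\]
It suffices to prove the result along such a subsequence, for a fixed path with this property.

Put $x_*=\theta\mathcal P/((1+\theta)L^2)$ and choose $\lambda\sim x_*\varepsilon_n$ in $\{1/n,\dots,1\}$. Let $(\gamma_j,\phi_j)$, $j\leq M=\cN(\lambda,G_s)$, be the eigenpairs of $G_s$ with $\gamma_j>\lambda$. Put $w_j=w_\lambda(\gamma_j)$. The empirical distribution of the numbers $1-w_j$ converges to the law with distribution function $y^{2\theta}$ on $[0,1]$. Thus
\[\sum_jw_j\sim\frac M{1+2\theta},\qquad\sum_jw_j(1-w_j)\sim\frac{\theta M}{(1+\theta)(1+2\theta)}.\]
By the choice of $x_*$, this means that
\begin{equation}\label{sums}
\frac Qn\sum_jw_j(1-w_j)\sim L^2\lambda,\qquad\frac Qn\sum_jw_j\sim\mathcal P\varepsilon_n .
\end{equation}

\medskip\noindent{\bf Lower bound.}
Fix $\eta\in(0,1/4)$. Let $\zeta_j$ be independent variables with a common symmetric, smooth, compactly supported density, of variance at most $1-\eta$ and Fisher information at most $1+2\eta$. A smooth truncation of a normal density provides one. The functions $u_j=J^*\phi_j/\sqrt{\gamma_j}$ are orthonormal in $H^s$, and $Ju_j=\sqrt{\gamma_j}\phi_j$. Consider the prior
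\[q=(1-\eta)Q+u,\qquad u=\sum_{j\leq M}a_j\zeta_ju_j,\qquad a_j^2=\frac Q{n\lambda}\,w_j(1-w_j).\]
Then $\sum a_j^2\to L^2$ by \eqref{sums}, and $\bar a=\max a_j$ decays as a power of $n$. In this paragraph constants may depend on $\eta$, $L$ and $Q$.

We first check that the prior concentrates on $\mathcal Q$. By Hoeffding's inequality, $\|u\|_{H^s}>L$ has probability at most $\exp(-1/(C\bar a^2))$. Next, Bessel's inequality gives $\sum_ju_j(y)^2\leq C$ for all $y$, and $\|u_j\|_2\leq1$. Khintchine's inequality then yields, for $p>2$,
\[\E\int_{\R^d}|u|^p\leq C_p\int_{\R^d}\Big(\sum_ja_j^2u_j^2\Big)^{p/2}\leq C_p\,\bar a^{\,p-2}.\]
We always have $\|u\|_{H^s}\leq C$, so $u$ is uniformly bounded and uniformly H\"older. Therefore $\|u\|_\infty>\eta Q$ forces $\int|u|^p\geq1/C_p$. Taking $p$ large, we conclude that, outside an event of probability $O(1/n)$, we have $q\in\mathcal Q$ and $q\geq(1-2\eta)Q$.

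Choose a smooth $\omega:\R\to[(1-3\eta)Q,2Q]$ with $0\leq\omega'\leq1$, equal to the identity on $[(1-2\eta)Q,Q]$. Generate the data with intensity $n\,\omega(q(X_t))$. This is a regular parametric model. Its Fisher information for $\vartheta_j=a_j\sqrt{\gamma_j}\zeta_j$ is at most $n/((1-3\eta)Q)$. Since $a_j^2\gamma_j=\frac Qn\frac{w_j}{1-w_j}$, the van Trees inequality \cite{gill} gives, for any estimator,
\[\E(\hat\vartheta_j-\vartheta_j)^2\geq\Big(\frac n{(1-3\eta)Q}+\frac{1+2\eta}{a_j^2\gamma_j}\Big)^{-1}\geq(1-3\eta)\,\frac Qn\,w_j .\]
We may restrict ourselves to estimators $\tilde q$ with values in $[0,Q]$. Take $\hat\vartheta_j=\langle\tilde q-(1-\eta)Q,\phi_j\rangle_\mu$. The loss is bounded, and it is at least $\sum_j(\hat\vartheta_j-\vartheta_j)^2$. Outside the exceptional event, $\omega(q)=q\in\mathcal Q$. Hence
\[\inf_{\tilde q}{\bf R}_n(\tilde q\,|\,X)\geq(1-3\eta)\frac Qn\sum_jw_j-O(1/n).\]
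Use \eqref{sums} and let $\eta\to0$.

\medskip\noindent{\bf Upper bound.}
Let $s'\in[s,s+n^{-3}]$ be a point of the grid, and put $w=w_\lambda(G_s)$ and $w'=w_\lambda(G_{s'})$. The kernels of $G_s$ and $G_{s'}$ differ uniformly by $O(n^{-3})$, and $w_\lambda$ is $n$-Lipschitz. Expanding in the two eigenbases gives
\[\|w-w'\|_{HS}\leq n\|G_s-G_{s'}\|_{HS}=O(n^{-2}).\]
The operator $I-S_{s',\lambda}=(I-P)(I-w')$ annihilates constants. So, uniformly over $q=a+u\in\mathcal Q$,
\[\|q-S_{s',\lambda}q\|_\mu\leq\|(I-w)Ju\|_\mu+O(n^{-2})\leq L\sqrt\lambda+O(n^{-2}),\]
because $x(1-w_\lambda(x))^2\leq\lambda$. Also $\|S_{s',\lambda}\|_{HS}^2\leq1+\|w'\|_{HS}^2\sim\sum_jw_j^2$. Proposition \ref{oracle} and \eqref{sums} now give
\[{\bf R}_n(\hat q\,|\,X)\leq(1+o(1))\Big(L^2\lambda+\frac Qn\sum_jw_j^2\Big)\sim\mathcal P\varepsilon_n .\]
This matches the lower bound. \qed

\subsection{Proof of Proposition \ref{holder}}
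Condition (B) holds here without localization. Let $h=2^{-j}$ satisfy $n\tau_hh^{2\beta}\asymp1$, so that $h^{2\beta}$ has the announced order.

\medskip\noindent{\bf Lower bound.}
Let $\varphi\neq0$ be a smooth function supported in $(0,1)^d$, with $|\varphi|\leq1$. For a grid of mesh $h$, let $\varphi_\square$ be its rescaled copy on the cube $\square$. Take independent uniform signs $\epsilon_\square$, independent of $X$, and put
\[q=\frac L2+ah^\beta\sum_\square\epsilon_\square\varphi_\square .\]
For a small constant $a>0$, this function lies in $\Lambda(\beta,L)$ and is at least $L/4$. Given $X$, changing the sign $\epsilon_\square$ gives a Kullback divergence of at most $Cnh^{2\beta}\mu(\square)\leq C\mu(\square)/\tau_h$. We apply the two-point bound to each sign, as in Assouad's lemma \cite[Chapter 2]{tsybakov}. For every $A>0$, the Bayes risk is at least
\[\frac{h^{2\beta}}{C_A}\,\E\sum_\square\|\varphi_\square\|_\mu^2\,{\bf 1}_{\mu(\square)\leq A\tau_h}.\]
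Averaged over translations of the grid, $\sum_\square\|\varphi_\square\|_\mu^2$ equals $\|\varphi\|_2^2$. So its expectation is at least $\|\varphi\|_2^2$ for some deterministic translation. By Proposition \ref{traces}, the cubes excluded by the indicator contribute at most
\[\frac{\E\sum_\square\mu(\square)^2}{A\tau_h}\leq\frac{e^d\,\E\tr D_h^2}{A\tau_h}\leq\frac CA .\]
A large fixed $A$ gives the lower bound.

\medskip\noindent{\bf Upper bound.}
Let $S$ be the projection on piecewise polynomials of degree $\lceil\beta\rceil-1$ over the grid of mesh $h$. Taylor's formula gives $\|q-Sq\|_\mu^2\leq Ch^{2\beta}$, and $\|S\|_{HS}^2\leq Cn_h$. By Proposition \ref{oracle} and \eqref{cubes}, the risk of $\hat q$ is at most
\[C\Big(h^{2\beta}+\frac1{n\tau_h}+\frac{(\log n)^4}n\Big)\leq Ch^{2\beta}.\]
This completes the proof. \qed

\end{document}
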